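\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GE}{\mathit{GE}}
\newcommand{\Fair}{\mathit{Fair}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximating Worst-Case Fairness in Convex TU-Cooperative Games: Beyond the Greedy Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case fairness $F$ of a cooperative game is the largest R\'enyi divergence of order $\lambda$ of a core allocation from a baseline. For convex games and the uniform baseline, Bonchi\c{s} and Istrate bounded the additive error of a ``reverse greedy'' algorithm by a game-dependent quantity that is at best $\frac{\ln\lambda}{\lambda-1}$.

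We consider nonnegative convex games given by a value oracle, any positive baseline and any fixed $\lambda>0$. We give a randomized polynomial-time algorithm with two guarantees, both up to an arbitrarily small $\eps$. First, its additive error is strictly below $\frac{\ln\lambda}{\lambda-1}$ on every game. For $\lambda\le2$ the error is at most $\frac{1}{\lambda-1}\ln(\lambda-(\lambda-1)e^{-F})$, which is $1-e^{-F}$ in the Shannon case. For $\lambda\le 2$ and every $F\ge\ln2$ this is optimal among algorithms making subexponentially many queries. Second, it approximates $F$ within a constant factor, equal to $1/4$ for $\lambda=1$ and $1/3$ for $\lambda=2$. For $\lambda=2$ this factor is optimal too, and we determine the best guarantee at every value of $F$.
\end{abstract}

\section{Introduction}

The core of a cooperative game usually contains many allocations, and stability alone does not say which one the players will adopt. Bonchi\c{s} and Istrate \cite{BI12} proposed to judge a game by the least fair of them. Their \emph{worst-case fairness} is the maximum $F$, over the core, of the R\'enyi divergence of order $\lambda$ from a baseline allocation. For the uniform baseline, computing it amounts to minimizing R\'enyi entropy.

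The main theorem of \cite{BI12} concerns convex games and the uniform baseline. It bounds the additive error of an algorithm called ReverseGreedy by $\frac{\ln(\beta\lambda)}{\lambda-1}$ for $\lambda<1$ and by $\frac{\ln(\alpha\lambda)}{\lambda-1}$ for $\lambda>1$. Here $\beta\le1\le\alpha$ are packing constants of the game. A companion paper \cite{BI14} treats Shannon entropy, again with game-dependent constants. In the most favorable case the bound is $\frac{\ln\lambda}{\lambda-1}$, read as $1$ when $\lambda=1$. This constant comes from the special case of set cover, introduced by Halperin and Karp \cite{HK05}. There the greedy algorithm attains it, and any smaller constant is NP-hard to guarantee. This was shown by Cardinal, Fiorini and Joret \cite{CFJa} for $\lambda=1$ and by Cardinal and Dumeunier \cite{CD08} for $\lambda>1$. A better constant is known for Shannon entropy on graphs \cite{CFJb}.

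A constant additive error is informative only when $F$ is large. If $F\le\frac{\ln\lambda}{\lambda-1}$, every core allocation meets it. We therefore ask what can be guaranteed \emph{as a function of $F$}. We obtain an additive error below $\frac{\ln\lambda}{\lambda-1}$ at every $F$, with no packing constants and for any positive baseline. In the value oracle model it is optimal when $\lambda\le2$ and $F$ is at least one bit. We also obtain a constant-factor approximation, which remains meaningful however small $F$ is. For $\lambda=2$ the two results answer the question completely. We are not aware of an earlier guarantee of either kind for general convex games, and ReverseGreedy itself does not provide them.

The paper is organized as follows. Section 2 collects the tools we use. Section 3 recalls the fairness measure and shows where ReverseGreedy falls short. Section 4 presents two algorithms and proves the main result. Section 5 contains the lower bounds. Two calculus lemmas are proved in the Appendix.

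\section{Preliminaries}

Logarithms are natural, so one bit is $\ln2$. We write $t_+=\max\{t,0\}$ and $x(S)=\sum_{i\in S}x_i$. The order $\lambda>0$ is fixed, and implied constants may depend on it.

A \emph{convex game} $\Gamma=(N,v)$ has $n=|N|$ players and a nonnegative supermodular function $v$ with $v(\emptyset)=0$ and $v(N)>0$. We scale it so that $v(N)=1$. Algorithms access $v$ through a value oracle, and operations on reals have unit cost. The \emph{dual} $f(S)=1-v(N\setminus S)$ is monotone and submodular, and
\[
core(\Gamma)=\{x\in\mathbb R^N:\ x(N)=1,\ x(S)\le f(S)\text{ for all }S\subseteq N\}.
\]
Let $f(i\mid S)=f(S\cup\{i\})-f(S)$. An ordering of the players defines a \emph{marginal vector} $y$, where $y_i=f(i\mid S)$ and $S$ is the set of players before $i$. Note that $y(W)=f(W)$ for each prefix $W$ of the ordering. The core is the convex hull of the marginal vectors \cite{Sha71}.

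We use the submodular inequalities of \cite{NWF78} in the following form.

\begin{lemma}\label{slack}
For $x\in core(\Gamma)$ and $W\subseteq N$,
\begin{align}
f(W)-x(W)&\ge\sum_{i\notin W}\big(x_i-f(i\mid W)\big)_+,\label{slack1}\\
f(W)-x(W)&\ge\sum_{i\in W}\big(f(i\mid W\setminus\{i\})-x_i\big)_+.\label{slack2}
\end{align}
\end{lemma}
\begin{proof}
In each case let $T$ index the positive terms. For (\ref{slack1}) use $x(W\cup T)\le f(W\cup T)\le f(W)+\sum_{i\in T}f(i\mid W)$. For (\ref{slack2}) use $x(W\setminus T)\le f(W\setminus T)\le f(W)-\sum_{i\in T}f(i\mid W\setminus\{i\})$.
\end{proof}

We also need the regret bound for exponential weights.

\begin{lemma}[{\cite[Theorem 2.2]{CL06}}]\label{hedge}
Let $\ell^1,\dots,\ell^T$ be real functions on a set of $K\ge2$ points, each with $\max\ell^t-\min\ell^t\le R$. Let $\mu^t$ be the distribution proportional to $\exp(-\zeta\sum_{t'<t}\ell^{t'})$, where $\zeta=R^{-1}\sqrt{8\ln K/T}$. Then for every point $z$,
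\[
\sum_t\E_{\mu^t}\ell^t\le\sum_t\ell^t(z)+R\sqrt{(T\ln K)/2}.
\]
\end{lemma}

For $t\ge0$ define
\[
\varphi(t)=\frac{t^\lambda-\lambda t+\lambda-1}{\lambda(\lambda-1)}\quad(\lambda\ne1),\qquad
\varphi(t)=t\ln t-t+1\quad(\lambda=1).
\]
Thus $\varphi(1)=\varphi'(1)=0$, $\varphi''(t)=t^{\lambda-2}$ and $\varphi(0)=1/\lambda$. For $\tau\in[0,1]$ let $\chi(\tau)=\lambda\varphi(1-\tau)$ if $\lambda<2$, and $\chi(\tau)=\tau^\lambda$ if $\lambda\ge2$. Integration gives
\begin{equation}\label{rdef}
\int_0^1\chi(\tau)\,d\tau=r_\lambda:=\frac{\min\{\lambda,2\}}{2(\lambda+1)}.
\end{equation}

\begin{lemma}\label{shrink}
For $z\ge-1$ and $\tau\in[0,1]$ we have $\varphi(1+\tau z)\ge\chi(\tau)\varphi(1+z)$.
\end{lemma}

\begin{lemma}\label{lip}
If $0<\eta<1$ and $I\subseteq[\eta,\infty)$ is a compact interval of length $|I|$, then $|I|\max_I|\varphi'|=O(\eta^{-1}\max_I\varphi)$.
\end{lemma}

Both proofs are in the Appendix.

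\section{The worst-case fairness of a convex game}

A \emph{baseline} is a probability vector $q$ on $N$ with positive entries. It is part of the input. The uniform baseline is denoted by $U$. For a probability vector $x$ put
\[
M(x)=\sum_ix_i^\lambda q_i^{1-\lambda},\qquad \GE(x)=\sum_iq_i\,\varphi(x_i/q_i).
\]
The second quantity is the generalized entropy index of Cowell and Kuga \cite{CK81}, with population weights $q$. The R\'enyi divergence is
\begin{equation}\label{DGE}
D_\lambda(x\|q)=\frac{\ln M(x)}{\lambda-1}=\frac{\ln\big(1+\lambda(\lambda-1)\GE(x)\big)}{\lambda-1},
\end{equation}
with the limiting value $D_1(x\|q)=\GE(x)$ when $\lambda=1$. The R\'enyi entropy is $H_\lambda(x)=\ln n-D_\lambda(x\|U)$.

\begin{definition}[\cite{BI12}]
The $\lambda$-worst-case fairness of $\Gamma$ with respect to $q$ is
\[
F=\Fair_\lambda(\Gamma,q)=\max\{D_\lambda(x\|q):x\in core(\Gamma)\}.
\]
We write $OPT$ for a maximizer, $M^*=M(OPT)$ and $\GE^*=\GE(OPT)$.
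\end{definition}

In terms of $f$, ReverseGreedy builds an ordering by repeatedly appending a player of largest marginal value. The next examples show its two limitations, with $q=U$.

\begin{example}\label{ex1}{\em
Before scaling, let
\[
f(S)=n|S|+|S\setminus\{1,2\}|\cdot\one_{1\notin S}+2\cdot\one_{1\in S,\,2\notin S}.
\]
This is a modular function plus a directed cut function, and it is monotone. ReverseGreedy starts with player $1$ and returns $(n+2,n-2,n,\dots,n)$, of divergence $O(n^{-3})$. Placing player $1$ last pays that player only $2$, so $F=\Omega(1/n)$. Hence ReverseGreedy achieves no constant factor.}
\end{example}

\begin{example}\label{ex2}{\em
Let $\lambda=1$ and take the following graph from \cite{CFJb}. Start with a set $R$ of $t!$ vertices. For each $j\le t$ add $t!/j$ vertices of degree $j$ whose neighborhoods partition $R$. Let $v(S)$ count the edges inside $S$. Giving all edges to $R$ is optimal, so $e^F=1+\sum_{j\le t}1/j$. ReverseGreedy may give all edges to the added vertices, with error $\ln t-\frac1t\ln t!$. For $t=20$ this exceeds $0.87$, while our bound $1-e^{-F}$ is below $0.79$.}
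\end{example}

\subsection{Further comments}

The definition in \cite{BI12} maximizes over integer allocations of an integer-valued game. This gives the same value. Indeed, $D_\lambda$ is an increasing function of the convex function $\GE$, so its maximum is attained at a marginal vector. Our algorithms return marginal vectors, so their output is integral (before scaling) whenever the game is.

Small values of $F$ occur in natural cases. In an induced subgraph game with nonnegative weights, the Shapley value of a vertex is half its weighted degree \cite{DP94}. With this baseline every core allocation has $x_i\le2q_i$, so $F\le\ln2$. An additive error of $\frac{\ln\lambda}{\lambda-1}$ then says nothing for any $\lambda\le2$.

\section{Results}

We use two algorithms and return the best vector they find. The first, in Figure~\ref{prg}, gives each player a random handicap. It does not depend on $\lambda$ and makes $O(n^2)$ queries. With $q=U$ and all $\theta_i=1$ it is ReverseGreedy. The second algorithm is described in Section~\ref{learn}.

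\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{PerturbedReverseGreedy}\\[4pt]
\textbf{INPUT:} a convex game with dual $f$, and a baseline $q$.\\
Draw $\theta_i$, $i\in N$, independently and uniformly from $(0,1)$.\\
Set $W:=\emptyset$. While $W\ne N$:\\
\hspace*{2em}choose $i\notin W$ maximizing the score $\theta_if(i\mid W)/q_i$\\
\hspace*{2em}(the smallest such $i$ in case of a tie);\\
\hspace*{2em}set $y_i:=f(i\mid W)$ and $W:=W\cup\{i\}$.\\
\textbf{OUTPUT:} $y$.
\end{minipage}}
\caption{The PerturbedReverseGreedy algorithm}\label{prg}
\end{figure}

\subsection{Main result}

Define
\[
\delta_\lambda(F)=\begin{cases}
\dfrac{1}{\lambda-1}\ln\big(\lambda-(\lambda-1)e^{-F}\big),&0<\lambda\le2,\ \lambda\ne1,\\[8pt]
1-e^{-F},&\lambda=1,\\[4pt]
\dfrac{1}{\lambda-1}\ln\dfrac{\lambda}{1+\lambda c_\lambda e^{-(\lambda-1)F}},&\lambda>2,
\end{cases}
\]
where $c_\lambda=\big(\frac{\lambda-1}{\pi}\sin\frac{\pi}{\lambda-1}\big)^{\lambda-1}>0$. With $r_\lambda$ as in (\ref{rdef}), let $\rho_\lambda=r_\lambda$ for $\lambda\ge1$ and $\rho_\lambda=r_\lambda/(2\ln2)$ for $\lambda<1$.

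\begin{theorem}\label{main}
Fix $\lambda>0$. There is a randomized algorithm that takes a convex game $\Gamma$, a baseline $q$ and $\eps\in(0,1)$, runs in time polynomial in $n$ and $1/\eps$, and returns a marginal vector $y$. With probability at least $1-\eps$ both of the following hold, where $F=\Fair_\lambda(\Gamma,q)$:
\begin{enumerate}
\item $D_\lambda(y\|q)\ge F-\delta_\lambda(F)-\eps$.
\item $\GE(y)\ge(r_\lambda-\eps)\,\GE^*$ and $D_\lambda(y\|q)\ge(\rho_\lambda-\eps)\,F$.
\end{enumerate}
Moreover, $D_\lambda(y\|q)\ge F-\frac{\ln\lambda}{\lambda-1}$ on every run.
\end{theorem}

Taking $q=U$ gives a statement in the form of \cite[Theorem 1]{BI12}.

\begin{corollary}
For $q=U$ and $0<\lambda\le2$, with probability at least $1-\eps$,
\[
H_\lambda(y)\le H_\lambda(OPT)+\frac1{\lambda-1}\ln\Big(\lambda-(\lambda-1)\frac{e^{H_\lambda(OPT)}}{n}\Big)+\eps .
\]
For $\lambda=1$ the middle term is $1-e^{H_1(OPT)}/n$.
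\end{corollary}

\begin{observation}
For all $\lambda>0$ and $F\ge0$ we have $\delta_\lambda(F)<\frac{\ln\lambda}{\lambda-1}$. Thus Theorem~\ref{main} improves the bound of \cite{BI12} even when $\alpha=\beta=1$. The gap tends to zero as $F\to\infty$, in agreement with the hardness results of \cite{CFJa,CD08}.
\end{observation}

Throughout the proofs, for $k\ge1$ we write $d=d(k)=\lambda(k-1)+1$. For $\lambda\le2$, $\lambda\ne1$ and $k=e^F$,
\begin{equation}\label{kform}
M^*=k^{\lambda-1},\qquad F-\delta_\lambda(F)=\frac1{\lambda-1}\ln\frac{k^\lambda}{d}.
\end{equation}

\subsection{Analysis of PerturbedReverseGreedy}

Random multiplicative handicaps, and their analysis by deleting one participant, come from online matching \cite{AGKM11,DJK13}. Tail comparisons like the one below are also used for minimum entropy couplings \cite{CKQ23}.

Run the algorithm, then draw a player $i$ with probability $y_i$, and set $Z=y_i/q_i$ and $\theta=\theta_i$. Then $\E Z^{\lambda-1}=\E M(y)$. Also, for every measurable $h\ge0$,
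\begin{equation}\label{change}
\E\frac{h(\theta)}{Z}=\E\sum_{i:\,y_i>0}q_ih(\theta_i)\le\int_0^1h(t)\,dt.
\end{equation}
Let $x=OPT$, and let $\xi$ equal $x_i/q_i$ with probability $x_i$, so that $\E\xi^{\lambda-1}=M^*$. Let $\tau$ be uniform on $(0,1)$ and independent of $\xi$.

\begin{lemma}\label{dom}
For all $t>0$ we have $\Pr[\theta Z\le t]\le\Pr[\tau\xi\le t]$. This also holds if the algorithm is run with all $\theta_i=1$.
\end{lemma}
\begin{proof}
By submodularity, the scores of the successively chosen players do not increase. So the players chosen with score above $t$ form a prefix $W$, and $\theta_if(i\mid W)\le tq_i$ for all $i\notin W$. Since $x(N)=1$, inequality (\ref{slack1}) can be written as
\begin{equation}\label{rest}
1-f(W)\le\sum_{i\notin W}\min\{x_i,f(i\mid W)\}.
\end{equation}

Fix $i$. Run the same rule without player $i$, stopping when no score exceeds $t$. Let $W'$ be the resulting set and $u=f(i\mid W')$. Then $u$ is independent of $\theta_i$. If $i\notin W$, the two runs make the same choices up to that point, so $W=W'$ and $\theta_iu\le tq_i$. Therefore
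\[
\E\big[\one_{i\notin W}f(i\mid W)\big]\le\E\big[u\,\one_{\theta_iu\le tq_i}\big]\le tq_i .
\]
The last step is valid both for uniform $\theta_i$ and for $\theta_i=1$. Taking expectations in (\ref{rest}) gives
\[
\Pr[\theta Z\le t]=\E[1-f(W)]\le\sum_i\min\{x_i,tq_i\}=\Pr[\tau\xi\le t].\qedhere
\]
\end{proof}

So the handicapped ratio $\theta Z$ obeys the same bound that $Z$ obeys without handicaps. The gain comes from dividing by $\theta$.

\begin{proposition}\label{greedy}
The output of PerturbedReverseGreedy satisfies:
\begin{enumerate}
\item If $\lambda\le1$, then $\E D_\lambda(y\|q)\ge F-\delta_\lambda(F)$.
\item If $\lambda>2$, then $\E M(y)\ge M^*/\lambda+c_\lambda=e^{(\lambda-1)(F-\delta_\lambda(F))}$.
\item If all $\theta_i$ are set to $1$, then $D_\lambda(y\|q)\ge F-\frac{\ln\lambda}{\lambda-1}$ for every $\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
There are finitely many marginal vectors, and the law of $y$ does not depend on $\lambda$. So the statements for $\lambda=1$ follow by continuity, and we assume $\lambda\ne1$.

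1. Put $k=e^F$, $\nu=1-d/k\in[0,1-\lambda)$ and $a=\lambda k/d\in(0,1)$. We have $\nu a=(d-1)(1-a)$ and $d(1-a)=1-\lambda$. Hence
\[
Z^{\lambda-1}=\big((\theta Z)^{-\nu}\big)^a\big(\theta^{d-1}/Z\big)^{1-a}.
\]
By Lemma~\ref{dom} and Jensen's inequality,
\[
\E(\theta Z)^{-\nu}\le\frac{\E\xi^{-\nu}}{1-\nu}\le\frac{(\E\xi^{\lambda-1})^{\nu/(1-\lambda)}}{1-\nu}=\frac{k^{-\nu}}{1-\nu}=\frac{k^{d/k}}{d}.
\]
By (\ref{change}), $\E[\theta^{d-1}/Z]\le1/d$. H\"older's inequality now gives $\E M(y)\le k^\lambda/d$. The function $\frac{\ln(\cdot)}{\lambda-1}$ is convex and decreasing, so the claim follows from (\ref{kform}).

2. Put $p=\lambda-1>1$. Lemma~\ref{dom} gives $\E[\theta^pZ^p]\ge M^*/\lambda$. By convexity of $t^{-p}$, inequality (\ref{change}) and Euler's beta integral,
\[
\E[(1-\theta^p)Z^p]\ge\Big(\E\frac{(1-\theta^p)^{-1/p}}{Z}\Big)^{-p}\ge\Big(\int_0^1(1-t^p)^{-1/p}dt\Big)^{-p}=c_\lambda .
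\]
Add the two bounds.

3. Now $\theta=1$. By Lemma~\ref{dom}, $M(y)=\E Z^{\lambda-1}$ is at least $\E(\tau\xi)^{\lambda-1}=M^*/\lambda$ if $\lambda>1$, and at most this value if $\lambda<1$.
\end{proof}

\subsection{The LabelLearning algorithm}\label{learn}

A greedy rule looks only for players who can be overpaid. Example~\ref{ex1} shows that a constant factor also requires finding players who can be underpaid. Our second algorithm mixes the two inequalities of Lemma~\ref{slack} with weights $\gamma$ and $1-\gamma$. Its guarantee reduces to a statement about real random variables.

\begin{definition}
Let $\gamma\in[0,1]$ and let $X$ be a finitely supported random variable with mean $m$. A \emph{$\gamma$-response} to $X$ is a random variable $Y$ with values in $[\min X,\max X]$ and mean $m$ such that, for all real $t$,
\begin{equation}\label{resp}
\E[(Y-m)\one_{Y>t}]=\gamma\Pr[Y\le t]\,\E(X-t)_++(1-\gamma)\Pr[Y>t]\,\E(t-X)_+ .
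\end{equation}
\end{definition}

A constant is a $\gamma$-response to itself. Responses are preserved when $X$ and $Y$ are multiplied by the same positive number.

\begin{proposition}\label{engine}
Fix $\gamma\in[0,1]$. For each player $i$, let $I_i$ be a compact interval containing $f(i\mid N\setminus\{i\})$ and $f(\{i\})$. Let $\phi_i,\psi_i:I_i\to\mathbb R$ be $\Lambda_i$-Lipschitz, with $\phi_i$ convex, and put $\Omega=\max_i\Lambda_i|I_i|$. Suppose that every finitely supported $X$ in $I_i$ has a $\gamma$-response $Y$ with $\E\phi_i(Y)\ge\E\psi_i(X)$.

Then for every integer $L\ge1$ one can compute, in time polynomial in $n$ and $L$, a random marginal vector $y$ such that for all $x\in core(\Gamma)$,
\[
\E\sum_i\phi_i(y_i)\ge\sum_i\psi_i(x_i)-O(n\Omega/L).
\]
\end{proposition}

The proof gives each player an approachability problem in the sense of Blackwell \cite{Bla56}, solved through regret minimization as in \cite{ABH11}. Per-coordinate games and approachability have been used to maximize a submodular function in \cite{NRW18,RW18,HLS20}. What is specific to our problem is the payoff (\ref{payoff}) and its analysis through responses.

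Player $i$ has the \emph{labels} $s_{i,j}=-\Lambda_i+j\Delta_i$, $0\le j\le L$, where $\Delta_i=2\Lambda_i/L$. Once each player $i$ has chosen an index $j_i$, we order the players by decreasing label, breaking ties by player number, and take the marginal vector $y$.

Let $u_i(s)$ be the amount $i$ would receive if its label alone were changed to the real number $s$. The function $u_i$ is nondecreasing and does not depend on $j_i$. We also write $u_i$ for the vector $(u_i(s_{i,j}))_j$. It lies in the polytope $\mathcal U_i$ of nondecreasing vectors in $I_i^{L+1}$. For $u=(u_0,\dots,u_L)\in\mathcal U_i$ and $z\in I_i$ define
\begin{equation}\label{payoff}
\begin{split}
G_i(j,u,z)={}&\phi_i(u_j)-s_{i,j}(u_j-z)\\
&+\gamma\Delta_i\sum_{h>j}(z-u_h)_++(1-\gamma)\Delta_i\sum_{h<j}(u_h-z)_+ .
\end{split}
\end{equation}
This payoff is convex in $u$ and $3\Lambda_i$-Lipschitz in $z$.

\begin{lemma}\label{sum}
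For every choice of labels and every $x\in core(\Gamma)$,
\[
\sum_iG_i(j_i,u_i,x_i)\le\sum_i\phi_i(y_i).
\]
\end{lemma}
\begin{proof}
Let $w_i=s_{i,j_i}$ and $W_s=\{i:w_i>s\}$. Each $W_s$ is a prefix and $y(N)=x(N)$, so
\[
\sum_iw_i(y_i-x_i)=\int_{\mathbb R}\big(y(W_s)-x(W_s)\big)ds=\int_{\mathbb R}\big(f(W_s)-x(W_s)\big)ds .
\]
If $s$ is not one of the chosen labels, then $u_i(s)=f(i\mid W_s\setminus\{i\})$ for all $i$. Take $\gamma$ times (\ref{slack1}) plus $1-\gamma$ times (\ref{slack2}). The last integral is then at least
\[
\sum_i\Big[\gamma\int_{w_i}^\infty(x_i-u_i(s))_+\,ds+(1-\gamma)\int_{-\infty}^{w_i}(u_i(s)-x_i)_+\,ds\Big].
\]
Since $u_i$ is nondecreasing, each bracket is at least the second line of (\ref{payoff}) at $(j_i,u_i,x_i)$. Finally, $u_i(w_i)=y_i$.
\end{proof}

\begin{lemma}\label{game}
Under the hypothesis of Proposition~\ref{engine}, for every finitely supported $X$ in $I_i$ there is a distribution $p$ on $\{0,\dots,L\}$ with
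\begin{equation}\label{maxmin}
\min_{u\in\mathcal U_i}\sum_jp_j\,\E G_i(j,u,X)\ge\E\psi_i(X)-4\Omega/L .
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $i$. The sum is linear in $p$ and continuous and convex in $u$, and both range over compact convex sets. By the minimax theorem it suffices to find a good $j$ for each fixed $u$.

For $a\in I$ let $J$ be the number of $h\in\{1,\dots,L\}$ with $u_h<a$. We claim that there is an index $j=j(a)\in\{J,J+1\}$, at most $L$, with
\[
\phi(u_j)-s_Ju_j\ge\phi(a)-s_Ja .
\]
If $a<u_0$, take $j=J=0$, since $\phi(t)+\Lambda t$ is nondecreasing. If $a>u_L$, take $j=J=L$, since $\phi(t)-\Lambda t$ is nonincreasing. Otherwise $J<L$ and $u_J\le a\le u_{J+1}$, and the claim follows from convexity.

In (\ref{payoff}), replace $s_j$ by $s_J$, and replace the two summation ranges by $h>J$ and $1\le h\le J$. The first change adds at most $\Delta|I|$. The second introduces at most one new term, also at most $\Delta|I|$. Since $s_J=s_0+\Delta\sum_{h=1}^L\one_{a>u_h}$, we obtain
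\begin{align*}
G(j(a),u,z)\ge{}&\phi(a)-s_0(a-z)-2\Delta|I|\\
&+\Delta\sum_{h=1}^L\Big[\gamma(z-u_h)_+\one_{a\le u_h}+\big((1-\gamma)(u_h-z)_+-(a-z)\big)\one_{a>u_h}\Big].
\end{align*}
Put $z=X$ and $a=Y$, where $Y$ is the assumed response, taken independent of $X$. The term $s_0(Y-X)$ has mean zero. By (\ref{resp}), so does each bracket. Hence
\[
\max_j\E G(j,u,X)\ge\E\phi(Y)-2\Delta|I|\ge\E\psi(X)-4\Omega/L.\qedhere
\]
\end{proof}

Let $\Xi_i$ consist of $L+1$ equally spaced points of $I_i$, including its endpoints. If $X$ is supported on $\Xi_i$, a distribution satisfying (\ref{maxmin}) with error $O(\Omega/L)$ can be computed in time polynomial in $L$. To see this, replace $\phi_i$ by its piecewise linear interpolant on $\Xi_i$, which changes $G_i$ by at most $\Omega/L$. The minimum over $u$ becomes a linear program with $O(L^2)$ variables and constraints, whose objective is linear in $p$. After dualizing it, maximizing over $p$ is a single linear program.

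\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{LabelLearning}\\[4pt]
\textbf{INPUT:} the data of Proposition~\ref{engine}.\\
For $t=1,\dots,T=L^3$:
\begin{enumerate}
\item Each player $i$ forms the distribution $\mu_i^t$ on $\Xi_i$ from its past losses, as in Lemma~\ref{hedge} with $R=4\Omega$.
\item It computes $p_i^t$ satisfying (\ref{maxmin}) for $X\sim\mu_i^t$, with error $O(\Omega/L)$.
\item The players draw $j_i^t\sim p_i^t$ independently. This determines a marginal vector $y^t$ and vectors $u_i^t$.
\item Player $i$ records the loss $\ell_i^t(z)=G_i(j_i^t,u_i^t,z)-\psi_i(z)$.
\end{enumerate}
\textbf{OUTPUT:} the vector $y^t$ with the largest $\sum_i\phi_i(y_i^t)$.
\end{minipage}}
\caption{The LabelLearning algorithm}\label{ll}
\end{figure}

\begin{proof}[Proof of Proposition~\ref{engine}]
If $\Omega=0$, all the functions are constant and any marginal vector will do. Otherwise run the algorithm in Figure~\ref{ll}. Each round makes $O(nL)$ queries.

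Given the earlier rounds, $j_i^t$ is independent of $u_i^t$. Step 2 therefore ensures that $\E[\E_{\mu_i^t}\ell_i^t]\ge-O(\Omega/L)$. The losses are $4\Lambda_i$-Lipschitz on $I_i$, so Lemma~\ref{hedge} applies to every realization. Use it at the point of $\Xi_i$ nearest to $x_i$ and take expectations:
\[
\E\,\frac1T\sum_t\ell_i^t(x_i)\ge-O\Big(\frac\Omega L+\Omega\sqrt{\frac{\ln(L+1)}{T}}\Big)=-O(\Omega/L).
\]
Sum over $i$ and apply Lemma~\ref{sum} in each round.
\end{proof}

\subsection{Two responses}

The choice $\gamma=\frac12$ gives the constant factor.

\begin{lemma}\label{half}
Every finitely supported $X\ge0$ has a $\frac12$-response $Y$ with $\E\varphi(Y)\ge r_\lambda\E\varphi(X)$.
\end{lemma}
\begin{proof}
We may assume $m=\E X>0$. Let $Y=m+\tau(X-m)$, with $\tau$ uniform on $(0,1)$ and independent of $X$. Since $\E(t-X)_+=\E(X-t)_++t-m$, condition (\ref{resp}) for $\gamma=\frac12$ is equivalent to
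\[
\E\big[(Y-t)_++(Y-m)\one_{Y>t}\big]=\E(X-t)_+ .
\]
For fixed $X$, the bracket is almost everywhere the derivative with respect to $\tau$ of $\tau\,(m+\tau(X-m)-t)_+$. Its integral over $(0,1)$ is $(X-t)_+$, as required.

Next, $\varphi(t)=\varphi(m)+\varphi'(m)(t-m)+m^\lambda\varphi(t/m)$ for all $t\ge0$. By Lemma~\ref{shrink} and (\ref{rdef}),
\[
\E\varphi(Y)=\varphi(m)+m^\lambda\E\varphi(Y/m)\ge\varphi(m)+r_\lambda m^\lambda\E\varphi(X/m)\ge r_\lambda\E\varphi(X).\qedhere
\]
\end{proof}

The choice $\gamma=1$ gives the additive bound for $1<\lambda\le2$. In this range define $g$ on $[1,\infty)$ by $g(k^{\lambda-1})=k^\lambda/d$, and put
\[
A_k=\frac{\lambda k(k-1)}{d^2},\qquad B_k=\frac{k^\lambda}{d^2}.
\]
Differentiation shows that $z\mapsto A_kz+B_k$ is the tangent to $g$ at $k^{\lambda-1}$, and that
\[
\frac{\partial A_k}{\partial k}=\frac{\lambda\big(1+(2-\lambda)(k-1)\big)}{d^3}>0,\qquad
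\frac{\partial\ln B_k}{\partial k}=\frac\lambda k-\frac{2\lambda}d\le0 .
\]
Thus $g$ is convex, $A_k$ increases from $0$ towards $1/\lambda$, and $B_k$ decreases from $1$.

\begin{lemma}\label{oneresp}
Let $1<\lambda\le2$. Every finitely supported $X\ge0$ has a $1$-response $Y$ with $\E Y^\lambda\ge A_k\E X^\lambda+B_k(\E X)^\lambda$ for all $k\ge1$.
\end{lemma}
\begin{proof}
For constant $X$ use $A_k+B_k\le g(1)=1$. Otherwise let $s_0=\min X$, $s_1=\max X$, $m=\E X$, and
\[
b(s)=\E\min\{X,s\},\qquad z(s)=\E\min\{X,s\}^\lambda .
\]
For $s>s_0$ we have $0<b(s)<s$. Outside the finite support of $X$ we have $b'(s)=\Pr[X>s]$ and $z'=\lambda s^{\lambda-1}b'$.

\emph{The response.} We choose $Y$ so that $\E[Y\mid Y\le s]=b(s)$. This is the inversion of a barycentre function, as in \cite{AY79}. Let $\Theta(s)=0$ for $s\le s_0$, and
\[
\Theta(s)=\exp\Big(-\int_s^\infty\frac{b'(t)}{t-b(t)}\,dt\Big)\qquad(s>s_0).
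\]
Just above $s_0$ we have $t-b(t)=\Pr[X=s_0](t-s_0)$, so the integral diverges as $s\downarrow s_0$. Hence $\Theta$ is the continuous distribution function of a variable $Y$ in $[s_0,s_1]$. It satisfies $\Theta b'=(s-b)\Theta'$, that is, $(\Theta b)'=s\Theta'$. Therefore $\E[Y\one_{Y\le s}]=\Theta(s)b(s)$. It follows that $\E Y=m$ and
\[
\E[(Y-m)\one_{Y>t}]=\E[(m-Y)\one_{Y\le t}]=\Theta(t)(m-b(t))=\Theta(t)\,\E(X-t)_+ .
\]
So $Y$ is a $1$-response.

\emph{An inequality.} We claim that for $s\ge k\ge1$,
\begin{equation}\label{P}
P(s):=s^\lambda-\frac{k^\lambda}{d}-\lambda(s-1)\big(A_ks^{\lambda-1}+B_k\big)\ge0 .
\end{equation}
We have $P(k)=0$, because $A_kk^{\lambda-1}+B_k=k^\lambda/d$. Also
\[
P'(s)/\lambda=(1-\lambda A_k)s^{\lambda-1}+(\lambda-1)A_ks^{\lambda-2}-B_k,
\]
and $d^2(1-\lambda A_k)=1+\lambda(2-\lambda)(k-1)$. So for $t\ge1$,
\[
\frac{d^2P'(kt)}{\lambda k^{\lambda-1}}=t^{\lambda-1}+\lambda(k-1)\big[(2-\lambda)t^{\lambda-1}+(\lambda-1)t^{\lambda-2}\big]-k .
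\]
The bracket is at least $1$ by the weighted AM--GM inequality. The right side is thus at least $(\lambda-1)(k-1)\ge0$, which proves (\ref{P}).

\emph{The moment bound.} For $s>s_0$ we have $b^\lambda\le z\le s^{\lambda-1}b$. Hence $z/b^\lambda=k^{\lambda-1}$ for some $k=k(s)\in[1,s/b]$. Let $V(s)=b^\lambda g(z/b^\lambda)$. Then
\[
V'=A_kz'+\lambda B_kb^{\lambda-1}b'=\lambda b'\big(A_ks^{\lambda-1}+B_kb^{\lambda-1}\big).
\]
Using $\Theta b'=(s-b)\Theta'$, and then (\ref{P}) at the point $s/b$, we get
\[
(\Theta V)'=\Theta'\Big[V+\lambda(s-b)\big(A_ks^{\lambda-1}+B_kb^{\lambda-1}\big)\Big]\le s^\lambda\Theta' .
\]
Since $0\le V\le z$, the product $\Theta V$ tends to $0$ at $s_0$. Integrating up to $s_1$ gives $\E Y^\lambda\ge V(s_1)=m^\lambda g(\E X^\lambda/m^\lambda)$. The lemma follows because $g$ lies above its tangents.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
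It suffices to prove the theorem for small $\eps$, with errors $O(\eps)$. We generate a list of marginal vectors and return one of largest divergence. By (\ref{DGE}) it also has the largest $\GE$. The list includes the vector of Proposition~\ref{greedy}.3, which proves the last assertion.

We turn expectations into probabilities as follows. Suppose $V\le V^*$ always, $V^*>0$, and $\E V\ge c\ge0$. Markov's inequality for $V^*-V$ gives $\Pr[V<c-\eps V^*]\le1/(1+\eps)$. So the best of $O(\eps^{-1}\ln(1/\eps))$ independent runs is at least $c-\eps V^*$, with probability at least $1-\eps$.

\medskip\noindent\textbf{Part 1, case $\lambda\le1$.} By Proposition~\ref{greedy}.1, the nonnegative variable $F-D_\lambda(y\|q)$ has mean at most $\delta_\lambda(F)=O(1)$. By Markov's inequality, it is at most $\delta_\lambda(F)+\eps$ with probability at least a constant times $\eps$. Repetition finishes this case.

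\medskip\noindent\textbf{Part 1, case $\lambda>1$.} Let $c=e^{(\lambda-1)(F-\delta_\lambda(F))}$. Since $c\ge M^*/\lambda$, a loss of $O(\eps)M^*$ from $c$ changes the divergence by $O(\eps)$. It therefore suffices to achieve $\E M(y)\ge c-O(\eps)M^*$. For $\lambda>2$ this is Proposition~\ref{greedy}.2.

For $\lambda\le2$ and a given $k\ge1$, apply Proposition~\ref{engine} with $\gamma=1$, $I_i=[0,f(\{i\})]$ and
\[
\phi_i(t)=q_i^{1-\lambda}t^\lambda,\qquad\psi_i(t)=A_k\phi_i(t)+B_k\big(\lambda t-(\lambda-1)q_i\big).
\]
Its hypothesis follows from Lemma~\ref{oneresp}, because $\lambda t-(\lambda-1)q_i$ is the tangent to $\phi_i$ at $q_i$. Some core vector pays $f(\{i\})\le1$ to player $i$, so $\phi_i(f(\{i\}))\le M^*$. We can thus take $\Omega\le\lambda(M^*+1)\le2\lambda M^*$. With $L=\lceil n/\eps\rceil$ and $x=OPT$ we get
\[
\E M(y)\ge A_kM^*+B_k-O(\eps)M^* .
\]
Run this for each of the $O(1/\eps)$ values of $k$ for which $A_k$ is an integer multiple of $\eps$. The largest such $k\le e^F$ has $A_k\ge A_{e^F}-\eps$ and $B_k\ge B_{e^F}$. For this value, (\ref{kform}) gives $A_kM^*+B_k\ge g(M^*)-\eps M^*=c-\eps M^*$.

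\medskip\noindent\textbf{Part 2, the index $\GE$.} We may assume $\GE^*>0$. Since $\varphi$ need not be Lipschitz at $0$, we pass to the convex game with dual $\tilde f(S)=(1-\eta)f(S)+\eta q(S)$. Its marginal vectors are $\tilde y=(1-\eta)y+\eta q$, where $y$ is the marginal vector of $f$ for the same ordering. By Lemma~\ref{shrink} and convexity,
\[
\chi(1-\eta)\,\GE(y)\le\GE(\tilde y)\le\GE(y).
\]
We have $1-\chi(1-\eta)=O(\eta^{\min\{\lambda,1/2\}})$, which is $O(\eps)$ for $\eta=\eps^{\max\{1/\lambda,2\}}$.

Apply Proposition~\ref{engine} to $\tilde f$ with $\gamma=\frac12$ and
\[
I_i=[\tilde f(i\mid N\setminus\{i\}),\tilde f(\{i\})],\qquad\phi_i(t)=q_i\varphi(t/q_i),\qquad\psi_i=r_\lambda\phi_i .
\]
Its hypothesis is Lemma~\ref{half}. Both endpoints of $I_i$ occur in marginal vectors of $\tilde f$, and all $\phi_i$ are convex and nonnegative. So $\max_{I_i}\phi_i\le\GE^*$. As $I_i\subseteq[\eta q_i,\infty)$, Lemma~\ref{lip} gives $\Omega=O(\GE^*/\eta)$. With $L=\lceil n/(\eta\eps)\rceil$ we obtain
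\[
\E\,\GE(y)\ge\E\,\GE(\tilde y)\ge(r_\lambda-O(\eps))\,\GE^* .
\]
Repetition gives the first inequality of Part 2.

\medskip\noindent\textbf{Part 2, the divergence.} For $\lambda\ge1$, (\ref{DGE}) expresses $D_\lambda$ as an increasing concave function of $\GE$ that vanishes at $0$. So the factor $r_\lambda-O(\eps)$ carries over.

Let $\lambda<1$. If $F\le\ln2$, use $D_\lambda(y\|q)\ge\lambda\GE(y)$ together with
\[
\lambda\GE^*=\frac{1-e^{-(1-\lambda)F}}{1-\lambda}\ge1-e^{-F}\ge\frac F{2\ln2}.
\]
If $F\ge\ln2$, use Part 1. The function $F-\delta_\lambda(F)$ is convex and vanishes at $0$, so comparison with its value at $\ln 2$ gives
\[
F-\delta_\lambda(F)\ge\frac F{\ln2}\cdot\frac{\ln(1+\lambda)-\lambda\ln2}{1-\lambda}\ge\frac F{\ln2}\cdot\frac{\lambda}{4(1+\lambda)}=\rho_\lambda F .
\]
The second inequality holds because $\ln(1+\lambda)-\lambda\ln2-\frac{\lambda(1-\lambda)}{4(1+\lambda)}$ vanishes at $0$ and $1$ and has second derivative $-\lambda/(1+\lambda)^3$.
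\end{proof}

\section{The limits of approximating worst-case fairness}

Our lower bounds need no complexity assumption and hold already for the uniform baseline. Put
\[
\bar\rho_\lambda=\min\Big\{\frac1\lambda,\ \frac{2^\lambda-\lambda-1}{(\lambda+1)(2^{\lambda-1}-1)}\Big\}\quad(\lambda\neq1),\qquad\bar\rho_1=1-\frac1{2\ln2}.
\]

\begin{theorem}\label{lower}
Fix $\lambda>0$ and $\eps>0$. Consider a randomized algorithm that makes $2^{o(n)}$ value queries and always returns a core vector $y$. For each statement below there are convex games with arbitrarily many players on which it holds with probability $1-o(1)$. Here $F=\Fair_\lambda(\Gamma,U)$.
\begin{enumerate}
\item For $\lambda\le2$ and any prescribed $F_0\ge\ln2$: $|F-F_0|\le\eps$ and
\[
D_\lambda(y\|U)\le F-\delta_\lambda(F)+\eps .
\]
\item For any $\lambda$: $F>0$ and $D_\lambda(y\|U)\le(\bar\rho_\lambda+\eps)F$.
\item For $\lambda=2$ and any prescribed $F_0\in(0,\ln2]$: $|F-F_0|\le\eps$ and
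\[
D_2(y\|U)\le\ln\frac{e^F+2}{3}+\eps .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\lambda=2$. Up to an arbitrarily small error, the largest divergence that a randomized polynomial-time oracle algorithm can guarantee on convex games of worst-case fairness near $F$ is
\[
\ln\frac{e^F+2}{3}\quad\text{if }F\le\ln2,\qquad\qquad\ln\frac{e^{2F}}{2e^F-1}\quad\text{if }F\ge\ln2 .
\]
The supremum of the achievable approximation factors is $1/3$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{main} and~\ref{lower}, using $e^{D_2}=1+2\GE$ and $r_2=\rho_2=\bar\rho_2=1/3$.
\end{proof}

For other orders the two factors do not meet. For $\lambda=1$ the best factor lies between $0.25$ and $0.279$. For $\lambda>2$ it lies between $1/(\lambda+1)$ and $1/\lambda$.

\subsection{Proof of Theorem~\ref{lower}}

We hide a set of players, following the symmetry gap method of Feige, Mirrokni and Vondr\'ak \cite{FMV11,Von13}. Define
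\[
\underline g(k)=\int_0^1\varphi(kt^{k-1})\,dt,\qquad\overline g(k)=\frac1k\varphi(k)+\Big(1-\frac1k\Big)\varphi(0).
\]

\begin{lemma}\label{hide}
Let $k\ge2$ and $\kappa\in(0,1]$ be rational, and let $\eps'>0$. For any algorithm as in Theorem~\ref{lower}, there are arbitrarily large convex games with $|\GE^*-\kappa\overline g(k)|\le\eps'$ on which $\GE(y)\le\kappa\underline g(k)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
First let $\kappa=1$. Put $\sigma=1/k$ and take $n$ with $\sigma n$ an integer.

\emph{The symmetric game.} Let $v_0(S)=(|S|/n)^k$. In any marginal vector $y$ of this game, the numbers $ny_i$ are the averages of $kt^{k-1}$ over the intervals $[\frac{j-1}n,\frac jn]$, in some order. By Jensen's inequality, every core vector of $v_0$ has $\GE\le\underline g(k)$.

\emph{The hidden game.} Fix a small $\eta>0$. For $(a,b)\in[0,1]^2$, let $c$ be the point of $[-\eta,\eta]$ nearest to $a-b$, and put
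\[
\hat a=a-(1-\sigma)c,\qquad\hat b=b+\sigma c,\qquad V(a,b)=\hat a\,\hat b^{\,k-1}.
\]
Both $\hat a$ and $\hat b$ lie between $a$ and $b$, and both are nondecreasing in each of $a,b$. In the band $|a-b|\le\eta$ both equal $\sigma a+(1-\sigma)b$. Differentiating separately inside and outside the band gives the same formula,
\[
\nabla V=\big(\hat b^{\,k-1},\ (k-1)\,\hat a\,\hat b^{\,k-2}\big).
\]
So $V$ is continuously differentiable. As $k\ge2$, its partial derivatives are nonnegative and nondecreasing in both variables. Hence, for each $R\subseteq N$ of size $\sigma n$,
\[
v_R(S)=V\Big(\frac{|S\cap R|}{\sigma n},\frac{|S\setminus R|}{(1-\sigma)n}\Big)
\]
is a convex game with $v_R(N)=1$. It equals $v_0(S)$ when the two arguments differ by at most $\eta$.

All marginal contributions in $v_R$ lie in $[0,k/n]$. Bounding $\varphi$ by its chord on $[0,k]$ gives $\GE^*\le\overline g(k)$. On the other hand $v_R(N\setminus R)=V(0,1)\le\eta$, so some core vector $x$ has $x(R)\ge1-\eta$. By Jensen's inequality,
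\[
\GE^*\ge\sigma\varphi\Big(\frac{x(R)}\sigma\Big)+(1-\sigma)\varphi\Big(\frac{1-x(R)}{1-\sigma}\Big).
\]
This is at least $\overline g(k)-\eps'$ for a small enough $\eta$ that does not depend on $n$.

\emph{Indistinguishability.} Choose $R$ uniformly at random. For a fixed $S$, the arguments $a,b$ above satisfy $\E a=|S|/n$ and $a-\E a=(1-\sigma)(a-b)$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives
\[
\Pr[v_R(S)\ne v_0(S)]\le\Pr\big[|a-\E a|>\eta/2\big]\le2e^{-\eta^2\sigma n/2}.
\]
The queries that the algorithm makes on $v_0$ are independent of $R$. By a union bound, with probability $1-o(1)$ they all have the same answers on $v_R$. The output on $v_R$ is then a core vector of $v_0$. Averaging gives a fixed $R$ for which this happens with probability $1-o(1)$.

\emph{General $\kappa$.} Take $n/\kappa$ integral, multiply both games by $\kappa$, and add $n/\kappa-n$ players who each contribute $\kappa/n$ to every coalition. The new players always receive exactly their uniform share. So the index $\GE$ of each core vector is multiplied by $\kappa$, and the same argument applies.
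\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Direct computation gives
\[
\underline g(k)=\frac{k^\lambda/d-1}{\lambda(\lambda-1)},\qquad\overline g(k)=\frac{k^{\lambda-1}-1}{\lambda(\lambda-1)},
\]
read as limits when $\lambda=1$. In each part we apply Lemma~\ref{hide}, choosing $\eps'$ last and sufficiently small.

1. Take $\kappa=1$ and $k$ close to $e^{F_0}$. By (\ref{DGE}) and (\ref{kform}), the indices $\overline g(k)$ and $\underline g(k)$ correspond to the divergences $\ln k$ and $\ln k-\delta_\lambda(\ln k)$.

2. At $k=2$ the ratio $\underline g(k)/\overline g(k)$ is the second term in the definition of $\bar\rho_\lambda$. It is at most $1$, so it equals $\bar\rho_\lambda$ if $\lambda\le1$. For $\lambda>1$ the ratio tends to $1/\lambda$ as $k\to\infty$. Choose $k$ with ratio at most $\bar\rho_\lambda+\eps/2$. Then take $\kappa$ small, and use that $D_\lambda/\GE\to\lambda$ as $\GE\to0$.

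3. Take $k=2$ and $\kappa$ close to $e^{F_0}-1$. Here $\overline g(2)=1/2$ and $\underline g(2)=1/6$.
\end{proof}

The theorem also holds for integer-valued games. Replace each game $v$ above by $\lfloor Qv(S)\rfloor+|S|^2$. This game is convex, equal oracle answers stay equal, and its scaled marginal vectors tend to those of $v$ as $Q\to\infty$.

\section*{Conclusions}

The additive constant $\frac{\ln\lambda}{\lambda-1}$ can be beaten at every finite value of worst-case fairness, and the measure admits a constant-factor approximation for every fixed order. In the value oracle model our guarantees are optimal for $\lambda\le2$ and $F\ge\ln2$, and for $\lambda=2$ at every $F$. The following questions remain open.
\begin{itemize}
\item Determine the best guarantee for $\lambda<2$ and $F<\ln2$. In particular, is $1-\frac1{2\ln2}$ the best factor in the Shannon case?
\item Determine the best guarantee for $\lambda>2$. We do not claim that $\delta_\lambda$ or $\rho_\lambda$ is optimal in this range.
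\item Obtain the bounds of Theorem~\ref{main} with a deterministic algorithm.
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{shrink}}

The cases $\tau=0$ and $\tau=1$ are trivial, so let $0<\tau<1$. Put $h(z)=\varphi(1+\tau z)-\chi(\tau)\varphi(1+z)$. Then $h(0)=h'(0)=0$, and for $z>-1$,
\[
h''(z)=(1+z)^{\lambda-2}\Big[\tau^2\Big(\frac{1+\tau z}{1+z}\Big)^{\lambda-2}-\chi(\tau)\Big].
\]
If $\lambda\ge2$, the bracket is nonnegative because $1+\tau z\ge\tau(1+z)$. So $h$ is convex and $h\ge0$.

If $\lambda<2$, the bracket is strictly increasing in $z$, and $h(-1)=0$ by the choice of $\chi$. Two applications of Rolle's theorem give a zero $z_0\in(-1,0)$ of $h''$. On $[z_0,\infty)$ the function $h$ is convex with a double zero at $0$, so it is nonnegative. On $[-1,z_0]$ it is concave and nonnegative at both endpoints, so it is nonnegative there too. \qed

\subsection*{Proof of Lemma~\ref{lip}}

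Let $\omega(s)=\varphi'(1+s)$, which is positive and increasing for $s>0$. There is a constant $C\ge1$ such that for all $t>0$,
\[
\min\{t,1\}\,|\varphi'(t)|\le C\,\omega(|t-1|),\qquad|t-1|\,\omega(|t-1|)\le C\varphi(t).
\]
Indeed, in each inequality the ratio of the left side to the right side is continuous for $t\ne1$, and it has finite limits as $t\to0$, $t\to1$ and $t\to\infty$.

Let $s=\max_{t\in I}|t-1|$. Then $|I|\le2s$, and the first inequality gives $\max_I|\varphi'|\le C\omega(s)/\eta$. The second gives $s\,\omega(s)\le C\max_I\varphi$. Therefore $|I|\max_I|\varphi'|\le2C^2\eta^{-1}\max_I\varphi$. \qed

\end{document}
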